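# The Path Length of Power Iterations, and Subspace Tracking without an Eigengap

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace tracking lets a network run the power method with a consensus error driven by the motion of the iterates. This paper asks how large the total motion can be. For $k$ columns in dimension $d$, we prove that the subspace travels at most $\frac{\pi}{2}k(d-k)$, for every positive semi-definite matrix and every start, and that this bound is exact. From a random start, the largest expected length is of order $\sqrt{k(d-k)}$. The QR basis also rotates inside the subspace, and its worst-case length is of order $kd$, up to a factor $O(\sqrt{\log k}\,\log\log k)$. No eigenvalue enters these bounds. As an application, subspace tracking converges to the exact principal components with a number of consensus steps independent of both the precision and the eigengap. We also show that the internal rotation invalidates the uniform linear rate stated for `DeEPCA`, already for $k=2$.

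## 1 Introduction

The power method $W^{t+1}=\mathrm{QR}(AW^t)$ is a standard way to compute the top $k$ principal components of a positive semi-definite matrix $A\in\mathbb R^{d\times d}$ (Golub and Van Loan, 2013). In decentralized PCA,
$$A=\frac1m\sum_{j=1}^m A_j,$$
only agent $j$ knows $A_j$, and each product is approximated by gossip. Ye and Zhang (2021) introduced *subspace tracking* in their algorithm `DeEPCA`: each agent feeds only the increment $A_j(W_j^t-W_j^{t-1})$ into the consensus step. The accumulated consensus error is then governed by the path length
$$\sum_{t\ge 0}\|W^{t+1}-W^t\| .$$

How large can this length be? The classical convergence rate gives a bound that diverges as the eigengap closes or the initial angle approaches $\pi/2$. It also ignores the rotation of the basis inside its span. Ye and Zhang (2021, Lemma 8) bound each step by the angle to the principal subspace, but this rotation makes that bound false. We refer throughout to their arXiv version of February 2021.

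Path lengths have been studied in other settings. Gupta et al. (2021) treat gradient descent on convex and Polyak–Łojasiewicz functions. D'Acunto and Kurdyka (2006) bound gradient trajectories of general polynomials, with constants exponential in the dimension. The closest work concerns $k=1$. There the length of $t\mapsto A^tw/\|A^tw\|$ is $\pi$ times the expected number of zeros of a random exponential sum (Edelman and Kostlan, 1995). In that language, Jindal et al. (2020) proved that the worst length is $\Theta(\sqrt d)$ when $w$ has equal eigen-coordinates, and their argument gives $\frac\pi2(d-1)$ for general $w$. Applying it to Plücker coordinates gives only a bound of order $\binom dk$. We know of no earlier spectrum-free bound that is polynomial in $k$ and $d$.

Our contributions are the following.

1. We find the exact worst-case length of the subspace, $\frac\pi2k(d-k)$, and its order $\sqrt{k(d-k)}$ from a random start.
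2. We determine the worst-case length of the QR basis up to a sublogarithmic factor in $k$. This includes the unshifted QR algorithm for positive definite matrices.
3. We prove that subspace tracking is exact with a consensus accuracy independent of the eigengap. The guarantees of Hardt and Price (2014), Ye and Zhang (2021) and Aguié et al. (2026) all require errors that shrink with the gap. We also give a counterexample to Theorem 1 of Ye and Zhang (2021).

## 2 Notation

### 2.1 Matrices and Angles

We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $c,C$ for positive absolute constants. Unless stated otherwise, $1\le k<d$.

We work in an eigenbasis, so $A=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1\ge\dots\ge\lambda_d\ge0$. The matrix $E_p$ projects onto $\mathcal E_p=\mathrm{span}(e_1,\dots,e_p)$, and $E_p^\perp=I-E_p$. We put $U=[e_1,\dots,e_k]$. The matrix $J$ reverses the order of the coordinates.

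$\mathrm{QR}(X)$ is the orthonormal factor in a factorization $X=QR$ where $R$ has nonnegative diagonal. It is unique and smooth when $X$ has full column rank. In the power method we assume that $W^0$ is orthonormal and $AW^0$ has rank $k$. Then $W^t=\mathrm{QR}(A^tW^0)$.

**Definition 1.** The principal angles between subspaces $\mathcal V$ and $\mathcal E$ are
$$\theta_i(\mathcal V,\mathcal E)=\min_{\mathcal Z\subseteq \mathcal V,\ \dim\mathcal Z=i}\ \max_{0\ne z\in\mathcal Z}\angle(z,\mathcal E),\qquad i\le\min(\dim\mathcal V,\dim\mathcal E).\tag{2.1}$$
A matrix stands for its column space. For two $k$-dimensional subspaces, let $\mathrm{dist}_1=\sum_i\theta_i$ and $\mathrm{dist}_2=(\sum_i\theta_i^2)^{1/2}$.

Both are metrics (Qiu et al., 2005), and $\mathrm{dist}_2$ is the geodesic distance. For orthonormal $W,W'\in\mathbb R^{d\times k}$,
$$|\theta_i(W,\mathcal E)-\theta_i(W',\mathcal E)|\le\theta_k(W,W')\le\tfrac\pi2\|W-W'\|.\tag{2.2}$$
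The first inequality follows from (2.1), since the isometry matching principal vectors turns every vector by at most $\theta_k(W,W')$. The second follows from $\sin\theta_k(W,W')\le\|W-W'\|$.

### 2.2 Networks and Subspace Tracking

Let $\mathrm{Mix}$ be a map on tuples $(X_1,\dots,X_m)$ that preserves the mean $\bar X$ and multiplies $(\sum_j\|X_j-\bar X\|^2)^{1/2}$ by at most $\rho$. With gossip matrix $\mathbf L$, accelerated gossip achieves this in $K=O((1-\lambda_2(\mathbf L))^{-1/2}\log(2/\rho))$ rounds (Liu and Morse, 2011; Scaman et al., 2017).

Subspace tracking starts from $S_j^0=G_j^0=W_j^0=W^0$ and iterates
$$G_j^{t+1}=A_jW_j^t,\qquad (S_j^{t+1})_j=\mathrm{Mix}\big((S_j^t+G_j^{t+1}-G_j^t)_j\big),\qquad W_j^{t+1}=\mathrm{QR}(S_j^{t+1}).\tag{2.3}$$
`DeEPCA` uses the routine FastMix for $\mathrm{Mix}$. It also applies SignAdjust, which flips any column having a negative inner product with the corresponding column of $W^0$.

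## 3 The Path Length of Power Iterations

### 3.1 Main Idea

If $A\succ0$, then
$$A=\lambda_d\prod_{p=1}^{d-1}e^{s_pE_p},\qquad s_p=\log(\lambda_p/\lambda_{p+1})\ge0.\tag{3.1}$$
Every power step is thus composed of the same $d-1$ flows, and the spectrum decides only how long each one runs. We look for potentials that are monotone under all of these flows and whose change pays for the distance traveled. Such potentials do not depend on the spectrum.

### 3.2 Main Results

**Theorem 1 (subspace, arbitrary start).** For every $A\succeq0$ and every start,
$$\sum_{t\ge0}\mathrm{dist}_1(W^t,W^{t+1})\le\frac\pi2\,k(d-k).$$
The supremum over $A$ and $W^0$ equals the right side. It is unchanged if $\mathrm{dist}_1$ is replaced by $\mathrm{dist}_2$ or by $\theta_k$.

**Theorem 2 (subspace, random start).** If $W^0$ is uniformly distributed, then
$$\frac12\sqrt{k(d-k)}\ \le\ \sup_{A}\ \mathbb E\sum_{t\ge0}\mathrm{dist}_2(W^t,W^{t+1})\ \le\ 8\sqrt{k(d-k)},$$
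where $A$ ranges over positive semi-definite matrices of rank at least $k$.

**Theorem 3 (basis).** Let $d\ge2$, $1\le k\le d$ and $\Lambda=\log(16k)$. Then
$$\frac{kd}4\ \le\ \sup_{A,W^0}\sum_{t\ge0}\|W^{t+1}-W^t\|\ \le\ C\,kd\sqrt\Lambda\,\log\Lambda .$$

**Remark 1.** The upper bounds use only (3.1). They remain true if step $t$ applies $h_t(A)$, for arbitrary positive nondecreasing functions $h_t$. Taking $A=e^{\tau H}$ with $\tau\to0$, they also bound the length of the curve $\mathrm{QR}(e^{tH}W^0)$ for every symmetric $H$. Its span follows the gradient flow of the Rayleigh quotient. For $k=d$ it is the frame of the Toda flow (Symes, 1982).

**Theorem 4 (subspace tracking).** Let $A\succeq0$, $\lambda_k>0$, $\|A_j\|_2\le L$ and $\omega=\cos\theta_k(U,W^0)>0$. Suppose
$$\rho\le\rho_0:=\frac{\omega^4\lambda_k^2}{2\cdot10^4\,k^3d\,L^2}.$$
Then all $W_j^t$ in (2.3) converge to one matrix, whose columns are eigenvectors for $\lambda_1,\dots,\lambda_k$ in some order. Moreover, there are $\epsilon_t\ge0$ such that
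$$\tan\theta_k(U,\bar S^{t+1})\le\frac{\lambda_{k+1}}{\lambda_k}\tan\theta_k(U,\bar S^t)+\epsilon_t,\qquad\sum_{t\ge0}\epsilon_t\le\frac\rho{\rho_0}.\tag{3.2}$$

**Remark 2.** It therefore suffices to use
$$K=O\Big(\frac1{\sqrt{1-\lambda_2(\mathbf L)}}\log\frac{dL}{\omega\lambda_k}\Big)$$
rounds per iteration, even if $\lambda_k=\lambda_{k+1}$. Compared with Ye and Zhang (2021), the logarithm of the inverse gap is replaced by $\log d$. For a random start, $\log(1/\omega)$ is typically of that order already. The count of Aguié et al. (2026) contains both the gap and the precision, although their method has an accelerated iteration count.

The errors in (3.2) are summable, but they can occur arbitrarily late.

**Proposition 1.** There are fixed positive definite $A_1,A_2\in\mathbb R^{3\times3}$ with $A=\mathrm{diag}(4,2,1)$, and a fixed two-agent network, with the following property for $k=2$. For every $K\ge5$ and every $T$, there are $W^0$ with $\tan\theta_2(U,W^0)=1$ and $t\ge T$ such that `DeEPCA`, with or without SignAdjust, has
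$$\sin\theta_2(U,W_1^t)\ge(2-\sqrt3)^K/250 .$$

**Remark 3.** Lemma 1 and Theorem 1 of Ye and Zhang (2021) assert a geometric error bound that is the same for all these starts, so they fail as stated. In this example, accuracy $\epsilon$ from a prescribed iteration onward requires $K=\Omega(\log(1/\epsilon))$. The faulty step is the inequality $\langle W,U\rangle\ge k\,\sigma_{\min}(U^\top W)$ in the proof of their Lemma 8, which fails when $W$ is a rotated basis of the span of $U$. The proposition does not exclude eventual linear convergence on a fixed instance.

## 4 Length and Convergence Analysis

### 4.1 Elementary Moves

For $x\in\mathbb R^d$ let $W[x]=\mathrm{QR}(e^{\mathrm{diag}(x)}W)$. Then $W[x][y]=W[x+y]$, and constant vectors $x$ act trivially.

Let $q_l$ be column $l$ of $W$, let $W_{1:l}=[q_1,\dots,q_l]$, and let $P_l=W_{1:l}W_{1:l}^\top$, with $P_0=0$. We write $q_l[x]$ and $P_l[x]$ for the same objects of $W[x]$. Their derivatives in a direction $h$, with $H=\mathrm{diag}(h)$, are
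$$\partial_hP_l=(I-P_l)HP_l+P_lH(I-P_l),\qquad \partial_hq_l=(\partial_hP_l-\partial_hP_{l-1})q_l=(I-P_l-P_{l-1})Hq_l.\tag{4.1}$$

Let $\mathbf 1_p=e_1+\dots+e_p$. A *$p$-move* is the path $s\mapsto W[s\mathbf 1_p]$ for $s\ge0$, and a dot denotes the derivative in $s$. By (4.1), its speed $v=\|\dot W\|$ satisfies
$$v^2=\sum_{l=1}^k\|\dot q_l\|^2,\qquad \|\dot q_l\|^2=\tau_l(1-\tau_l),\qquad\tau_l=\|E_pq_l\|^2.\tag{4.2}$$

By (3.1), for $A\succ0$ the iterates lie in order on a concatenation of such moves. Any finite number of iterates depends continuously on $A$. Replacing $A$ by $A+\epsilon I$ and letting $\epsilon\to0$, it therefore suffices to prove our upper bounds for finite concatenations of moves.

### 4.2 Sketch of Proof

For the subspace, the potential is the sum of all principal angles to all the spaces $\mathcal E_p$ (Lemma 1). For a random start we use a smaller potential built from leverage scores (Lemma 2).

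Summing the first potential over the nested subspaces $W_{1:l}$ bounds the length of the basis only by $O(k^2d)$. To reach nearly $kd$, we use smoothed counts of the pairs of columns that are in the correct order (Lemma 3). One count controls $\int v^2$. The others control the time spent at small speeds, because a slowly moving basis is displaced substantially by a long enough move, forward or backward (Lemma 4).

Finally, the first potential is Lipschitz, so it tolerates errors proportional to the step length (Lemma 5). Subspace tracking makes errors of this kind.

### 4.3 Main Lemmas

The proofs are in Appendix A.

**Lemma 1.** Let $\Phi(W)=\sum_{p=1}^{d-1}\sum_{i\le\min(p,k)}\theta_i(W,\mathcal E_p)$. Then
$$0\le\Phi\le\tfrac\pi2k(d-k),\qquad|\Phi(W)-\Phi(W')|\le\tfrac\pi2k(d-k)\|W-W'\|.$$
If a move takes $W$ to $W'$, then $\mathrm{dist}_1(W,W')\le\Phi(W)-\Phi(W')$.

Call a subspace $\mathcal V$ *generic* if all maximal minors of a basis are nonzero. Let $y_1^\top,\dots,y_d^\top$ be the rows of a basis, and define
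$$M_r=\sum_{i\le r}y_iy_i^\top,\qquad\ell_r=y_r^\top M_r^{-1}y_r\in(0,1)\quad(r>k),\qquad\Psi(\mathcal V)=\sum_{r=k+1}^d\operatorname{artanh}\sqrt{\ell_r}.$$
The $\ell_r$ depend only on $\mathcal V$. They are online leverage scores (Cohen et al., 2016), and revealing one coordinate at a time follows Jindal et al. (2020). Let $\mathcal V^*=J\mathcal V^\perp$, a generic subspace of dimension $d-k$.

**Lemma 2.** If a move takes a generic $\mathcal V$ to $\mathcal V'$, then $\mathrm{dist}_2(\mathcal V,\mathcal V')$ is at most the decrease of $\Psi(\mathcal V)+\Psi(\mathcal V^*)$.

The next potentials are variants of Kendall's tau, whose monotonicity in the concordance order is classical (Tchen, 1980).

**Lemma 3.** There are smooth functions $\mathcal K_0(W)\in[0,kd]$ and, for $\beta\ge1$, $\mathcal K_\beta(W)\in[0,\beta^2kd]$ such that the following hold along every $p$-move.

(a) $\dot{\mathcal K}_0\ge v^2/2$.

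(b) $\dot{\mathcal K}_\beta\ge0$. At every $W$ with $\|W[\beta\mathbf 1_p]-W\|\ge1/5$, we have $\dot{\mathcal K}_\beta\ge c/\log(2k\beta)$.

**Lemma 4.** If the $p$-move has speed $v\ge1/(e^\beta-1)$ at $W$, then $\|W[\pm\beta\mathbf 1_p]-W\|\ge1/5$ for at least one sign.

**Lemma 5.** Let $X^0,\dots,X^{T+1}\in\mathbb R^{d\times k}$ be orthonormal, with $AX^t$ of rank $k$ for $t\le T$. Put $\eta_t=\|X^{t+1}-\mathrm{QR}(AX^t)\|$ and $\Gamma=\pi k^2d$. Then
$$\sum_{t\le T}\|X^{t+1}-X^t\|\le\Gamma\Big(1+2\sum_{t\le T}\eta_t\Big).$$

The last lemma is a global form of a standard perturbation bound (Stewart, 1977).

**Lemma 6.** If $X,Y\in\mathbb R^{d\times k}$ and $\sigma_{\min}(X)\ge\sigma>0$, then $\|\mathrm{QR}(Y)-\mathrm{QR}(X)\|\le4\sqrt k\,\|Y-X\|/\sigma$.

### 4.4 Proof of Main Results

The lower bounds and Proposition 1 are proved in Section 5.

**Proof of the upper bound in Theorem 1.** Sum Lemma 1 over the moves and use the triangle inequality. ∎

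**Proof of the upper bound in Theorem 2.** The initial subspace $\mathcal V$ is almost surely generic, and moves preserve genericity. By Lemma 2, the length is at most $\Psi(\mathcal V)+\Psi(\mathcal V^*)$.

Use a Gaussian basis of $\mathcal V$. Then $\ell_{k+n}$ is a diagonal entry of the projector onto a uniform $k$-dimensional subspace of $\mathbb R^{k+n}$. It has the law of $\chi_k^2/(\chi_k^2+\chi_n^2)$, with independent chi variables. Hence $\operatorname{artanh}\sqrt{\ell_{k+n}}$ has the law of $\operatorname{arsinh}(\chi_k/\chi_n)$.

For $n\ge2$, use $\operatorname{arsinh}y\le y$ and $\mathbb E\chi_n^{-1}=\mathbb E\chi_n/(n-1)\le2/\sqrt n$. For $n=1$, use $\operatorname{arsinh}y\le2\sqrt y$ and $\mathbb E\chi_1^{-1/2}<2$. This gives
$$\mathbb E\Psi(\mathcal V)\le4\sqrt k+2\sqrt k\sum_{n=2}^{d-k}n^{-1/2}\le4\sqrt{k(d-k)}.$$
The subspace $\mathcal V^*$ is also uniform, so the same bound holds for it. ∎

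**Proof of the upper bound in Theorem 3.** Consider a concatenation of moves, parametrized by $s$. Lemma 3(a) gives $\int v^2\,ds\le2kd$.

Reversing the coordinates reverses the moves: $J\,W[s\mathbf 1_p]=(JW)[-s\mathbf 1_{d-p}]$. By Lemma 3(b), for each integer $j\ge1$ the function
$$\mathcal M_j(W)=\mathcal K_j(W)-\mathcal K_j(JW)$$
is therefore nondecreasing along moves. Its derivative is at least $c/\log(2kj)$ whenever either displacement $\|W[\pm j\mathbf 1_p]-W\|$ is at least $1/5$. By Lemma 4, this happens whenever $v\ge2e^{-j}$. Since $|\mathcal M_j|\le j^2kd$,
$$\big|\{s:v\ge2e^{-j}\}\big|\le Cj^2\log(2kj)\,kd .$$

For an integer $j_0\ge1$, split the integral at the speed $2e^{-j_0}$:
$$\int v\,ds\le\frac{e^{j_0}}2\int v^2ds+\sum_{j>j_0}2e^{1-j}\big|\{s:v\ge2e^{-j}\}\big|\le kd\big(e^{j_0}+Ce^{-j_0}j_0^2\log(2kj_0)\big).$$
Take $j_0=\lceil\log(\sqrt\Lambda\log\Lambda)\rceil$. ∎

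**Proof of Theorem 4.** Put $\kappa=L/(\omega\lambda_k)\ge1$, $b=8\sqrt k\,\kappa$ and $B=12\Gamma b\rho$. The hypothesis gives
$$bB=768\pi k^3d\kappa^2\rho\le\frac{\omega^2}8\cdot\frac\rho{\rho_0}\le\frac{\omega^2}8.\tag{4.3}$$
Let $X^t=\mathrm{QR}(\bar S^t)$ and $\alpha_t=\theta_k(U,X^t)$, and define $\eta_t$ as in Lemma 5. Let
$$\zeta_t^2=\frac1m\sum_j\|S_j^t-\bar S^t\|^2,\qquad w_t^2=\frac1m\sum_j\|W_j^t-X^t\|^2 .$$

We begin with two observations of Ye and Zhang (2021, Lemmas 2–4). Since $\mathrm{Mix}$ preserves means, $\bar S^{t+1}=\frac1m\sum_jA_jW_j^t$, and so $\|\bar S^{t+1}-AX^t\|\le Lw_t$. Since it contracts deviations, $\zeta_1\le\rho L\sqrt k$ and
$$\zeta_{t+1}\le\rho\zeta_t+\rho L\big(w_t+w_{t-1}+\|X^t-X^{t-1}\|\big),\qquad t\ge1.\tag{4.4}$$

We prove by induction on $T$ that $\sum_{t\le T}w_t\le B$. This holds for $T=0$ because $w_0=0$. Assume it holds for $T$.

Suppose that $t\le T$ and $\cos\alpha_t\ge\omega/2$. Then $\sigma_{\min}(AX^t)\ge\omega\lambda_k/2$. Since $w_t\le B\le1/(4\kappa)$, also $\sigma_{\min}(\bar S^{t+1})\ge\omega\lambda_k/4$. Lemma 6 gives
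$$\eta_t\le bw_t,\qquad w_{t+1}\le2b\zeta_{t+1}/L.\tag{4.5}$$
An exact power step multiplies $\tan\alpha_t$ by at most $\lambda_{k+1}/\lambda_k\le1$. By (2.2), $\alpha_{t+1}\le\alpha_t+\frac\pi2bw_t$. These increments total at most $\frac\pi2bB\le\omega/2$. Starting from $\cos\alpha_0=\omega$, we therefore obtain successively that $\cos\alpha_t\ge\omega/2$ for all $t\le T+1$, and that (4.5) holds for all $t\le T$.

Now $\sum_{t\le T}\eta_t\le1/8$, so Lemma 5 gives $\sum_{t\le T}\|X^{t+1}-X^t\|\le2\Gamma$. Summing (4.4) and using $\rho\le1/2$,
$$\sum_{t=1}^{T+1}\zeta_t\le2\rho L(\sqrt k+2B+2\Gamma)\le6\Gamma\rho L .$$
By (4.5), $\sum_{t\le T+1}w_t\le12\Gamma b\rho=B$. This completes the induction.

The sequence $X^t$ thus has finite length and converges to some $X$. Since $w_t\to0$, every $W_j^t$ converges to $X$. The matrix $U^\top X$ is invertible and $\eta_t\to0$, so $X=\mathrm{QR}(AX)$. Hence $AX=XR$, where $R=X^\top AX$ is both triangular and symmetric, and therefore diagonal. The identity $\mathrm{diag}(\lambda_1,\dots,\lambda_k)U^\top X=U^\top XR$ identifies its entries as $\lambda_1,\dots,\lambda_k$.

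Finally, the tangent is $4/\omega^2$-Lipschitz where the cosine is at least $\omega/2$. So (3.2) holds with $\epsilon_t=2\pi\eta_t/\omega^2$, and (4.3) bounds the sum. ∎

## 5 Examples

In place of numerical experiments, we give three explicit constructions.

**Lower bounds in Theorems 1 and 3.** Let $n=d-k$ and let $N$ be large. Take $\lambda_i=N^{-2i}$ and $W^0=\mathrm{QR}(X)$, where
$$X_{ij}=N^{-(i-j-jn)^2}\quad\text{for }j\le i\le j+n,$$
and all other entries vanish. Up to a positive factor, column $j$ of $A^tX$ has entries $N^{-(i-j-jn+t)^2}$ on the same rows. As $N\to\infty$, its direction tends to $e_{r_j(t)}$, where
$$r_j(t)=j+\min\{n,\max\{0,jn-t\}\}.$$
These indices increase strictly with $j$, so $W^t\to[e_{r_1(t)},\dots,e_{r_k(t)}]$.

In each of the first $kn$ steps, exactly one index decreases by one. In the limit, each such step has one principal angle equal to $\pi/2$ and the others zero. This proves sharpness in Theorem 1.

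Each such step also moves the basis by $\sqrt2$ in the limit. For $k\le d/2$ the total is at least $kd/\sqrt2$. For $k>d/2$, apply the construction to the first $\lfloor d/2\rfloor$ columns, which evolve independently of the others. This gives $\sqrt2\lfloor d^2/4\rfloor\ge kd/4$. ∎

**Lower bound in Theorem 2.** For $A\succ0$ we have $(A\mathcal V)^*=(JA^{-1}J)\mathcal V^*$, and $\mathcal V\mapsto\mathcal V^*$ preserves $\mathrm{dist}_2$. We may therefore assume $k\le d/2$.

Take $\lambda_i=1$ for $i\le k$ and $\lambda_i=\exp(-N^{-2(d-i)-1})$ for $i>k$. For $k\le r\le d$ and $t=N^{2(d-r)}$, we have $A^t\to E_r$ as the integer $N$ tends to infinity. The spaces $E_r\mathcal V$ and $E_{r-1}\mathcal V$ have one nonzero principal angle, equal to $\arcsin\sqrt{\ell_r}$. By the triangle inequality and Fatou's lemma, the supremum is at least
$$\sum_{r>k}\mathbb E\sqrt{\ell_r}=\sum_{r>k}\frac{\mathbb E\chi_k}{\mathbb E\chi_r}\ge(d-k)\sqrt{\frac{2k}{\pi d}}\ge\sqrt{\frac{k(d-k)}\pi}.\qquad∎$$

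**Proof of Proposition 1.** Take
$$A_{1,2}=\begin{pmatrix}4&0&0\\0&2&\pm1\\0&\pm1&1\end{pmatrix},\qquad\mathbf L=\frac14\begin{pmatrix}3&1\\1&3\end{pmatrix}.$$
FastMix has momentum $\nu^2$ with $\nu=2-\sqrt3$. It multiplies the difference between the agents by $r_K$, where $r_{-1}=r_0=1$ and $r_{i+1}=2\nu r_i-\nu^2r_{i-1}$. Thus $r:=r_K=(1+K(1-\nu))\nu^K$, and $\nu^K\le r\le0.01$ for $K\ge5$.

Let $W^0$ have columns $(\sin\alpha,\cos\alpha,0)$ and $(\cos\alpha,-\sin\alpha,1)/\sqrt2$, with $0<\alpha<0.1$. Then $\tan\theta_2(U,W^0)=1$.

The first columns evolve independently of the second. By induction, the first columns of $W_1^t$ and $W_2^t$ are $(x_t,y_t,z_t)$ and $(x_t,y_t,-z_t)$, where
$$(x_{t+1},y_{t+1},z_{t+1})=\pm\frac{(4x_t,\ 2y_t+z_t,\ \sigma_{t+1})}{n_t},\qquad\sigma_{t+1}=r(\sigma_t+u_t-u_{t-1}).$$
Here $u_t=y_t+z_t$, $u_{-1}=\sigma_0=0$, and $n_t$ normalizes the vector. SignAdjust makes the same choice at both agents, since the first column of $W^0$ has third coordinate zero.

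From $|u_t|\le\sqrt2$ we get $|\sigma_t|\le2\sqrt2\,r/(1-r)\le0.03$. Induction then gives
$$|z_t|\le0.03,\qquad1.9\le n_t\le2\sqrt{1+3x_t^2}+0.06\le4.06 .$$
So $|x_{t+1}|\le2.2|x_t|$ always, and $|x_{t+1}|\ge\frac87|x_t|$ while $|x_t|\le0.8$.

Let $t_1$ be the first time with $|x_t|\ge0.1$, and let $t_2$ be the first with $|x_t|>0.8$. Then $|x_{t_1}|\le0.22$ and $t_2-t_1\le16$. For small $\alpha$ we also have $t_1\ge T$.

Since $|u_{t_1}|\ge0.94$ and $|u_{t_2}|\le0.63$, some $t\in(t_1,t_2]$ has $|u_t-u_{t-1}|\ge0.019$. The recursion gives $|\sigma_{t+1}|+r|\sigma_t|\ge0.019r$. Hence $\max(|z_t|,|z_{t+1}|)\ge0.018r/4.06\ge r/250$. At every time, $\sin\theta_2(U,W_1^t)\ge|z_t|$, which proves the claim. ∎

## 6 Conclusion

The total motion of the power method is bounded in terms of $k$ and $d$ alone. We found the exact bound for the subspace, its order from a random start, and its order for the QR basis up to a factor $O(\sqrt{\log k}\log\log k)$. We do not know whether this last factor can be removed. The length bound shows that subspace tracking is exact without an eigengap, even though the rotation of the basis rules out a linear rate that is uniform over starting bases.

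## References

- Aguié, P., Even, M., and Massoulié, L. (2026). Improved analysis of the accelerated noisy power method with applications to decentralized PCA. arXiv:2602.03682.
- Cohen, M. B., Musco, C., and Pachocki, J. (2016). Online row sampling. *APPROX/RANDOM*.
- D'Acunto, D. and Kurdyka, K. (2006). Bounds for gradient trajectories and geodesic diameter of real algebraic sets. *Bull. London Math. Soc.* 38.
- Edelman, A. and Kostlan, E. (1995). How many zeros of a random polynomial are real? *Bull. Amer. Math. Soc.* 32.
- Golub, G. H. and Van Loan, C. F. (2013). *Matrix Computations*, 4th edition.
- Gupta, C., Balakrishnan, S., and Ramdas, A. (2021). Path length bounds for gradient descent and flow. *JMLR* 22. arXiv:1908.01089.
- Hardt, M. and Price, E. (2014). The noisy power method: a meta algorithm with applications. *NeurIPS*.
- Jindal, G., Pandey, A., Shukla, H., and Zisopoulos, C. (2020). How many zeros of a random sparse polynomial are real? *ISSAC*. arXiv:1911.02540.
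- Liu, J. and Morse, A. S. (2011). Accelerated linear iterations for distributed averaging. *Annual Reviews in Control* 35.
- Qiu, L., Zhang, Y., and Li, C.-K. (2005). Unitarily invariant metrics on the Grassmann space. *SIAM J. Matrix Anal. Appl.* 27.
- Scaman, K., Bach, F., Bubeck, S., Lee, Y. T., and Massoulié, L. (2017). Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*.
- Stewart, G. W. (1977). Perturbation bounds for the QR factorization of a matrix. *SIAM J. Numer. Anal.* 14.
- Symes, W. W. (1982). The QR algorithm and scattering for the finite nonperiodic Toda lattice. *Physica D* 4.
- Tchen, A. H. (1980). Inequalities for distributions with given marginals. *Ann. Probab.* 8.
- Ye, H. and Zhang, T. (2021). DeEPCA: Decentralized exact PCA with linear convergence rate. arXiv:2102.03990.

## A Proof of Lemmas in Section 4.3

### A.1 Proof of Lemma 1

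At least $\max(0,p+k-d)$ of the angles to $\mathcal E_p$ vanish identically. This leaves $\min(p,k,d-p,d-k)$ angles. These numbers are the lengths of the antidiagonals of a $k\times(d-k)$ rectangle, so they sum to $k(d-k)$. This gives the range of $\Phi$ and, with (2.2), the Lipschitz bound.

If $D$ is a positive diagonal matrix with nonincreasing entries, then $\angle(Dz,\mathcal E_r)\le\angle(z,\mathcal E_r)$ for all $z\neq0$ and all $r$. By (2.1), no term of $\Phi$ increases during a move.

For a $p$-move, choose an orthonormal basis $b_1,\dots,b_k$ of the span of $W$ with $b_i^\top E_pb_j=\delta_{ij}\cos^2\vartheta_i$. The $\vartheta_i$ are the principal angles to $\mathcal E_p$, padded with right angles if $p<k$. The spaces $\mathrm{span}(E_pb_i,E_p^\perp b_i)$ are mutually orthogonal. The move turns each $b_i$ inside its own space, with
$$\tan\vartheta_i(s)=e^{-s}\tan\vartheta_i(0),\qquad\dot\vartheta_i=-\sin\vartheta_i\cos\vartheta_i.\tag{A.1}$$
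Right angles stay fixed. The principal angles between $W$ and $W'$ are therefore $\vartheta_i(0)-\vartheta_i(s)$. Their sum is exactly the decrease of the terms of $\Phi$ with index $p$. ∎

### A.2 Proof of Lemma 2

We have $1-\ell_r=\det M_{r-1}/\det M_r$. A $p$-move multiplies the first $p$ rows by $e^s$, so it leaves $\ell_r$ unchanged for $r\le p$. For $r>\max(p,k)$,
$$\frac d{ds}\log(1-\ell_r)=2\operatorname{tr}\big((M_{r-1}^{-1}-M_r^{-1})M_p\big)\ge0 .$$
Thus $\Psi$ never increases.

Suppose $p\ge k$. For $r\ge p$ let
$$z_r=k-\operatorname{tr}(M_r^{-1}M_p)=\sum_{p<i\le r}y_i^\top M_r^{-1}y_i .$$
The first expression shows that $z_r$ is nondecreasing in $r$, with $z_p=0$ and $z_d=\sum_i\sin^2\vartheta_i$. The second shows that $\ell_r\le z_r\le z_d$ for $r>p$. By (A.1),
$$-\dot\Psi=\sum_{r>p}\frac{z_r-z_{r-1}}{\sqrt{\ell_r}}\ge\sqrt{z_d}\ge\Big(\sum_i\dot\vartheta_i^2\Big)^{1/2}.$$
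Integrating, the decrease of $\Psi$ is at least $\mathrm{dist}_2(\mathcal V,\mathcal V')$.

A $p$-move on $\mathcal V$ is a $(d-p)$-move on $\mathcal V^*$ covering the same distance. So $\Psi(\mathcal V^*)$ never increases either. If $p<k$, then $d-p\ge\dim\mathcal V^*$, and the preceding paragraph applies to $\mathcal V^*$. ∎

### A.3 Proof of Lemma 3

**Construction.** For $1\le l\le k$ let
$$\phi_l(x)=\tfrac12\log\det\big(W_{1:l}^\top e^{2\,\mathrm{diag}(x)}W_{1:l}\big).$$
Put $\phi_0=0$, $\phi_{k+1}(x)=\sum_ax_a$ and $P_{k+1}=I$. Then $\partial_{e_a}\phi_l(x)=(P_l[x])_{aa}$ for all $l$.

Let $\xi(u)$, $0\le u\le d\beta$, be the path that raises coordinates $1,2,\dots,d$ from $0$ to $\beta$, one after another and at unit speed. It passes through $\beta\mathbf 1_p$ at $u=p\beta$, and $W[\xi(d\beta)]=W$. A prime denotes the derivative in $u$, and $a=a(u)$ is the coordinate being raised.

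Set $f_l(u)=\phi_l(\xi(u))$ and $g_l=f_l-f_{l-1}$. Then $g_l'=(P_l[\xi]-P_{l-1}[\xi])_{aa}\ge0$. For $l\le k$, the function $g_l$ increases from $0$ to $\beta$, while $g_{k+1}$ increases from $0$ to $\beta(d-k)$. Define
$$\mathcal K_\beta(W)=\sum_{l=1}^k\int f_l\,dg_{l+1}.$$
Since $0\le f_l\le\beta k$ for $l\le k$, we have $0\le\mathcal K_\beta\le\beta^2kd$.

**Monotonicity.** A $p$-move replaces $f_l(u)$ by $\phi_l(\xi(u)+s\mathbf 1_p)-\phi_l(s\mathbf 1_p)$. Hence
$$\dot f_l(u)=\operatorname{tr}\big(E_p(P_l[\xi(u)]-P_l)\big).$$
This vanishes at both ends of the path, and it vanishes identically for $l=0$ and $l=k+1$. Integration by parts gives
$$\dot{\mathcal K}_\beta=\sum_{l=1}^k\int(\dot f_l\,df_{l+1}-\dot f_{l+1}\,df_l)=\sum_{l=1}^{k+1}\int D_l\,dg_l,\qquad D_l:=\dot f_l+\dot f_{l-1}.\tag{A.2}$$

Put $F=E_p^\perp$ for $u<p\beta$ and $F=E_p$ for $u>p\beta$, so that $Fe_a=0$ throughout. In the next formulas, $P_l$ and $q_l$ are evaluated at $\xi(u)$. By (4.1), $(P_l')_{ii}=-2(P_l)_{ia}^2$ for $i\ne a$, and $\operatorname{tr}P_l$ is constant. Therefore
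$$(\dot f_l)'=\pm2\|FP_le_a\|^2,\tag{A.3}$$
with the plus sign before $p\beta$ and the minus sign after it. Each $D_l$ thus rises from $0$ to at most $2k$ and then falls back to $0$. By (A.2), $\dot{\mathcal K}_\beta\ge0$. Equation (A.3) also gives, for both signs,
$$|D_l'|\ge\|F(P_l\pm P_{l-1})e_a\|^2.\tag{A.4}$$

**Proof of (b).** Let $l\le k$. By (4.1), $q_l'=(q_l)_a(I-P_l-P_{l-1})e_a$, and we know that $(q_l)_a^2=g_l'$. So (A.4) gives $\|Fq_l'\|^2\le g_l'|D_l'|$.

The integral of $Fq_l'$ before $p\beta$ is the $E_p^\perp$ component of $q_l[\beta\mathbf 1_p]-q_l[0]$. Its integral after $p\beta$ is minus the $E_p$ component. By Cauchy–Schwarz, for every $\delta>0$,
$$\|q_l[\beta\mathbf 1_p]-q_l[0]\|^2\le\Big(\int\sqrt{g_l'|D_l'|}\,du\Big)^2\le\int\frac{|D_l'|}{D_l+\delta}\,du\int(D_l+\delta)\,dg_l .$$
The first factor is at most $2\log(1+2k/\delta)$. Summing over $l$,
$$\|W[\beta\mathbf 1_p]-W\|^2\le2\log(1+2k/\delta)\,\big(\dot{\mathcal K}_\beta+k\beta\delta\big).$$
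Take $\delta=c_0/(k\beta)^2$. For a small absolute constant $c_0$, we have $2k\beta\delta\log(1+2k/\delta)\le1/50$ for all $k,\beta\ge1$. If the left side is at least $1/25$, it follows that $\dot{\mathcal K}_\beta\ge c/\log(2k\beta)$.

**Proof of (a).** Define $\mathcal K_0$ by the same integral with $\beta=1$, using the linearized functions $f_l(u)=\sum_i(P_l)_{ii}\xi_i(u)$, where $P_l$ is now evaluated at $W$. The range bound and (A.2) are unchanged. Now $(\dot f_l)'=(\dot P_l)_{aa}$, so (4.1) gives (A.3) and (A.4) again, with these fixed projectors.

For $l\le k$, the minus sign in (A.4) yields $|D_l'|\ge g_l'\|Fq_l\|^2$. On the first part of the path, $g_l$ runs from $0$ to $\tau_l$ and $D_l\ge(1-\tau_l)g_l$. On the second part, $g_l$ runs from $\tau_l$ to $1$ and $D_l\ge\tau_l(1-g_l)$. Hence
$$\int D_l\,dg_l\ge\tfrac12\tau_l^2(1-\tau_l)+\tfrac12\tau_l(1-\tau_l)^2=\tfrac12\tau_l(1-\tau_l).$$
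Sum over $l$ and use (4.2). ∎

### A.4 Proof of Lemma 4

Let $W^\pm=W[\pm\beta\mathbf 1_p]$, with columns $q_l^\pm$. Put $\Delta=\|W^+-W\|+\|W^--W\|$ and $\mu=e^\beta-1$.

Fix $l$ and choose $G\in\{E_p,E_p^\perp\}$ with $\|Gq_l\|^2\le1/2$. By (4.1) and (4.2),
$$\|\dot q_l\|\le\|(I-P_l)Gq_l\|+\|P_{l-1}Gq_l\|,\qquad\|Gq_l\|\le\sqrt2\,\|\dot q_l\|.$$
The matrices $\hat W=\mathrm{QR}(e^{\beta G}W)$ and $\check W=\mathrm{QR}(e^{-\beta G}W)$ are $W^+$ and $W^-$ in some order. The vector $e^{\beta G}q_l=q_l+\mu Gq_l$ lies in the range of $\hat P_l$. It is also orthogonal to the range of $\check P_{l-1}$, since $\langle e^{\beta G}q_l,e^{-\beta G}q_i\rangle=0$ for $i<l$. Therefore
$$\mu\|(I-\hat P_l)Gq_l\|=\|(I-\hat P_l)q_l\|\le\|q_l-\hat q_l\|,\qquad\mu\|\check P_{l-1}Gq_l\|=\|\check P_{l-1}q_l\|\le\|q_l-\check q_l\|.$$
Moreover, $\|P_l-\hat P_l\|_2\le\|W-\hat W\|$ and $\|P_{l-1}-\check P_{l-1}\|_2\le\|W-\check W\|$. Combining these bounds,
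$$\|\dot q_l\|\le\frac{\|q_l-q_l^+\|+\|q_l-q_l^-\|}\mu+\sqrt2\,\Delta\|\dot q_l\|.$$
Minkowski's inequality gives $v\le\Delta/\mu+\sqrt2\Delta v$. If $v\ge1/\mu$, then $\Delta\ge1/(1+\sqrt2)>2/5$. ∎

### A.5 Proof of Lemma 5

Let $\Xi(W)=2\sum_{l\le k}\Phi(W_{1:l})$. By Lemma 1, $\Xi$ takes values in $[0,\Gamma]$ and is $\Gamma$-Lipschitz.

By (4.1), $\|\dot q_l\|\le\|\dot P_l\|_2+\|\dot P_{l-1}\|_2$, so $v\le2\sum_l\|\dot P_l\|_2$. The description of a move in A.1, applied to $W_{1:l}$, gives $\|\dot P_l\|_2=\max_i|\dot\vartheta_i|$. Its integral is at most the decrease of $\Phi(W_{1:l})$. By (3.1), and by continuity when $A$ is singular,
$$\|\mathrm{QR}(AW)-W\|\le\Xi(W)-\Xi(\mathrm{QR}(AW))$$
whenever $AW$ has rank $k$. Thus
$$\|X^{t+1}-X^t\|\le\Xi(X^t)-\Xi(X^{t+1})+(\Gamma+1)\eta_t,$$
and the claim follows by summation. ∎

### A.6 Proof of Lemma 6

If $\|Y-X\|\ge\sigma/2$, use $\|\mathrm{QR}(Y)-\mathrm{QR}(X)\|\le2\sqrt k$. Otherwise, every $Z=QR$ on the segment from $X$ to $Y$ has $\sigma_{\min}(Z)\ge\sigma/2$.

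Differentiation gives $dZ\,R^{-1}=dQ+Q\,dR\,R^{-1}$. So $dQ$ and $dZ\,R^{-1}$ have the same component orthogonal to $Q$. The skew matrix $Q^\top dQ$ has the same strictly lower triangle as $Q^\top dZ\,R^{-1}$. Hence $\|dQ\|\le\sqrt2\|dZ\,R^{-1}\|\le2\sqrt2\|dZ\|/\sigma$, and integrating along the segment finishes the proof. ∎
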